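# A short proof of the inhomogeneous perturbation error bound for random walks in the quarter plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary distribution of an irreducible, positive recurrent, nearest-neighbor random walk in the quarter plane is approximated by a probability distribution that is a finite sum of geometric terms, each satisfying the interior balance equation. For a non-negative reward whose bias terms are polynomially bounded on the boundary, Bai and Goseling bounded the error in the stationary reward by comparison with a second walk that has inhomogeneous boundary rates.

Their bound is proved here without a second walk, by one summation by parts along the axes and a truncation of the cumulative reward. The argument gives a bound that is never larger than theirs and needs neither their free constants nor their sign condition. It keeps a factor $1/\gamma$, where $\gamma$ is the uniformization constant. The original statement omits this factor, which is harmless for $\gamma\ge1$ but not in general.

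## 1 Introduction

Let $R$ be a continuous-time random walk on $S=\{0,1,2,\dots\}^2$ with stationary distribution $\pi$, and let $F:S\to[0,\infty)$ be a reward function. Since $\pi$ is rarely explicit, it is replaced by a probability distribution
$$\bar\pi(n_1,n_2)=\sum_{k=1}^K c_k\rho_k^{n_1}\sigma_k^{n_2}$$
whose terms satisfy the interior balance equation. The question is how far $\bar{\mathcal F}=\sum_x\bar\pi(x)F(x)$ can be from $\mathcal F=\sum_x\pi(x)F(x)$.

Bounds were obtained for a single term in [7] and for pairwise-coupled terms in [5]. Bai and Goseling [1, Theorem 4.2] removed the coupling requirement, assuming polynomial bounds on the bias terms and a sign condition on certain perturbed rates. Their proof first constructs a walk $\bar R$ and checks its balance equations. It then computes the limits of the rates of $\bar R$, to show that $\bar R$ can be uniformized. Finally, it quotes van Dijk's theorem comparing two reward chains [10] and sums the resulting series. The later papers [2, 3] also rest on the two-chain theorem, and we know of no other proof of the bound.

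The proof below works with $R$ alone. The failure of $\bar\pi$ to be stationary for $R$ is written as a flow near the boundary, and this flow is tested against the cumulative reward.

The tools have precedents. Cumulative rewards and bias terms come from van Dijk and Puterman [11]. Van Dijk [9] used them to bound the error of an arbitrary approximate distribution for nearly reversible chains, which is the closest earlier idea to Theorem 4.1. Integrating a chain's own Poisson equation against an approximating law is the prelimit form of Stein's method [4]. Flows are used in [2, 7] to derive recursions for bias terms, and the function $J$ below appears in [1] as a net flow of $\bar R$. Truncation is a standard device in drift arguments for stationary expectations; see [6] for such arguments.

Relative to [1], and under the assumptions of Section 2, the contributions are the following.

- The error bound is proved without the balance equations of $\bar R$, the limits of its rates, its uniformization or the two-chain theorem. The only Markov chain result quoted is the ergodic theorem. Unbounded rewards are covered with no integrability assumption.
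- The bound is deduced from a sharper one that has no free constants and no sign condition.
- The balance equations of $\bar R$, including the one at the origin, follow from the same summation by parts.

Section 2 fixes the model, and Section 3 contains the summation by parts. The error bounds are proved in Section 4 and compared on an example in Section 5.

## 2 Model and problem formulation

The walk $R$ jumps from $x$ to a neighbor $x+(i,j)\in S$, where $(i,j)\in\{-1,0,1\}^2\setminus\{(0,0)\}$. The rate is $h_{i,j}$ on the horizontal axis $S_1=\{(n,0):n\ge1\}$, $v_{i,j}$ on the vertical axis $S_2=\{(0,n):n\ge1\}$, $r_{i,j}$ at the origin, and $q_{i,j}$ in the interior $S_4$. Write $q(x,y)$ for the rate from $x$ to $y$, and
$$Qu(x)=\sum_y q(x,y)\,[u(y)-u(x)].$$
The walk is assumed irreducible and positive recurrent. For a measure $\nu$, write $\nu u=\sum_x\nu(x)u(x)$.

The probability distribution $\bar\pi$ has the form above, with $c_k\in\mathbb R$, $(\rho_k,\sigma_k)\in(0,1)^2$ and
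$$\sum_{(i,j)\ne(0,0)}q_{i,j}\,(\rho_k^{-i}\sigma_k^{-j}-1)=0,\qquad k=1,\dots,K. \tag{1}$$

Let $\gamma<\infty$ be any upper bound on the total rate out of a state of $R$, and put $P=I+Q/\gamma$. The expected cumulative reward $F^t=\sum_{s<t}P^sF$ is non-decreasing in $t$ and satisfies $F^0=0$ and $F^{t+1}=F+PF^t$. Moreover,
$$F^t(x)/t\to\mathcal F\qquad\text{for every }x\in S. \tag{2}$$
Indeed, $t^{-1}\sum_{s<t}P^s(x,y)\to\pi(y)$ by the ergodic theorem [8, Section 1.10]. If $\mathcal F=\infty$, apply Fatou's lemma. Otherwise apply dominated convergence, using $P^s(x,y)\le\pi(y)/\pi(x)$.

On the boundary $\partial S=S\setminus S_4$, let $B\ge0$ be given by
$$B(n,0)=\sum_{m=0}^M b_{1,m}n^m,\qquad B(0,n)=\sum_{m=0}^M b_{2,m}n^m\quad(n\ge1),\qquad B(0,0)=B_3 .$$
Call $u:S\to\mathbb R$ *admissible* if $|u(y)-u(x)|\le B(x)$ for every $x\in\partial S$ and every neighbor $y\in S$ of $x$. The assumption of [1] on the bias terms is
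$$F^t\text{ is admissible for every }t\ge0. \tag{$\star$}$$
It gives $F^{t+1}(0,0)\le F(0,0)+F^t(0,0)+B_3$, so $\mathcal F<\infty$ by (2).

All of these assumptions remain in force. Two problems are treated in turn: expressing the imbalance of $\bar\pi$ as a flow along the axes, and bounding $|\bar{\mathcal F}-\mathcal F|$.

## 3 Flows along the axes

### 3.1 Summation by parts

Let $A=S_1\cup S_2$. For $y\in A$, let $y^-$ be the state one step closer to the origin along the same axis, and put $\nabla u(y)=u(y)-u(y^-)$. The jumps $y^-\to y$ and $y\to y^-$ are called *axial*.

Give every axial jump the rate $\ell(x,y)=0$, and every other jump in $S$ the interior rate $\ell(x,x+(i,j))=q_{i,j}$. Let $L$ be the generator with rates $\ell$. Following [1], set
$$\alpha_k=\sum_{i=-1}^1\big(q_{i,1}-\rho_k^{-i}\sigma_kq_{i,-1}\big),\qquad \beta_k=\sum_{j=-1}^1\big(q_{1,j}-\rho_k\sigma_k^{-j}q_{-1,j}\big),$$
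and define $J$ on $A$ by
$$J(n,0)=\sum_{k=1}^K\frac{c_k\alpha_k\rho_k^n}{1-\rho_k},\qquad J(0,n)=\sum_{k=1}^K\frac{c_k\beta_k\sigma_k^n}{1-\sigma_k}.$$

**Theorem 3.1.** *For every bounded $u:S\to\mathbb R$,*
$$\bar\pi Lu=-\sum_{y\in A}J(y)\,\nabla u(y).$$

*Proof.* Adding a constant to $u$ changes neither side, so let $u(0,0)=0$. A jump $x\to y$ carries the flow $\bar\pi(x)\ell(x,y)$. Let $\nu(x)$ be the flow into $x$ minus the flow out of $x$. The total flow is finite, so $\bar\pi Lu=\nu u$.

No jump into or out of an interior state is axial, so $\nu=0$ on $S_4$ by (1). A state $(n,0)\in S_1$ exchanges flow only with the row $n_2=1$, so
$$\nu(n,0)=\sum_{i=-1}^1\big[\bar\pi(n-i,1)q_{i,-1}-\bar\pi(n,0)q_{i,1}\big]=-\sum_kc_k\alpha_k\rho_k^n=J(n+1,0)-J(n,0).$$
Exchanging the coordinates gives $\nu(0,n)=J(0,n+1)-J(0,n)$. Now sum by parts on each axis. ∎

### 3.2 The inhomogeneous rates

Suppose that $\bar\pi>0$ on $A$, and choose constants $\bar h_{1,0},\bar v_{0,1}\ge0$. The *single direction inhomogeneous construction* of [1] defines rates $\bar q$ as follows. On non-axial jumps, $\bar q=\ell$. The outward rate $\bar q(y^-,y)$ is $\bar h_{1,0}$ for $y\in S_1$ and $\bar v_{0,1}$ for $y\in S_2$. The inward rate $\bar q(y,y^-)$, also written $\bar h_{-1,0}(n,0)$ or $\bar v_{0,-1}(0,n)$, is determined by
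$$\bar\pi(y^-)\,\bar q(y^-,y)-\bar\pi(y)\,\bar q(y,y^-)=J(y). \tag{3}$$
Solving (3) for $\bar q(y,y^-)$ gives the formulas of [1, Theorem 3.1]. That theorem is now immediate, although it will not be needed below.

**Corollary 3.2.** *If $\bar\pi>0$ on $A$, then $\bar\pi$ satisfies all the balance equations for $\bar q$. When these rates are non-negative, it is thus stationary for the walk $\bar R$ that they define.*

*Proof.* Let $u$ be the indicator of a state $z$. By (3), the net flow into $z$ under $\bar q$ is $\bar\pi Lu+\sum_{y\in A}J(y)\nabla u(y)$. This is zero by Theorem 3.1. ∎

## 4 Error bounds on the stationary performance

### 4.1 Markov reward approach with a single walk

For bounded $F$, the next theorem follows by averaging the identity $\bar{\mathcal F}-\bar\pi P^tF=\bar\pi F^t-\bar\pi PF^t$ over $t$. Truncation handles every $F\ge0$.

**Theorem 4.1.** *Assume $(\star)$, and let $\theta<\infty$ be such that $|\bar\pi Pu-\bar\pi u|\le\theta$ for all bounded admissible $u$. Then $|\bar{\mathcal F}-\mathcal F|\le\theta$.*

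*Proof.* Taking the minimum with a constant $c\ge 0$ does not increase absolute differences. Hence $F^t\wedge c$ is bounded and admissible.

Letting $c\to\infty$, monotone convergence gives $\bar\pi PF^t\le\bar\pi F^t+\theta$. Since $F^{t+1}=F+PF^t$, induction yields $\bar\pi F^t\le t(\bar{\mathcal F}+\theta)$. By (2) and Fatou's lemma, $\mathcal F\le\bar{\mathcal F}+\theta$.

For the other direction, fix $T\ge1$ and a finite non-empty set $\Lambda\subset S$. Put $c=\max_\Lambda F^T$ and $u_t=F^t\wedge c$. For $t<T$,
$$u_{t+1}\ge F\mathbf 1_\Lambda+Pu_t .$$
On $\Lambda$ this holds because $u_{t+1}=F^{t+1}=F+PF^t$ there. Elsewhere it holds because $Pu_t$ is at most both $F^{t+1}$ and $c$. Therefore $\bar\pi u_{t+1}\ge\bar\pi u_t+\bar\pi(F\mathbf 1_\Lambda)-\theta$, and summing over $t<T$ gives
$$\bar\pi(F\mathbf 1_\Lambda)-\theta\le\bar\pi u_T/T\le\max_\Lambda F^T/T .$$
Let $T\to\infty$, using (2), and then let $\Lambda\uparrow S$. This gives $\bar{\mathcal F}\le\mathcal F+\theta$. ∎

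### 4.2 Derivation of the error bound

For $y\in A$, compare the net axial flow under the rates of $R$ with $J(y)$:
$$\varepsilon(y)=\bar\pi(y^-)\,q(y^-,y)-\bar\pi(y)\,q(y,y^-)-J(y). \tag{4}$$
For $x\in\partial S$, let $\delta(x)$ be the sum of $|q(x,y)-\ell(x,y)|$ over the non-axial jumps from $x$. On $S_1$, on $S_2$ and at the origin it equals, respectively,
$$\delta_h=\sum_{i=-1}^1|h_{i,1}-q_{i,1}|,\qquad\delta_v=\sum_{j=-1}^1|v_{1,j}-q_{1,j}|,\qquad|r_{1,1}-q_{1,1}| .$$

**Theorem 4.2.** *Under the assumptions of Section 2, $|\bar{\mathcal F}-\mathcal F|\le g_*/\gamma$, where*
$$g_*=\sum_{y\in A}|\varepsilon(y)|\min\{B(y^-),B(y)\}+\sum_{x\in\partial S}\bar\pi(x)\delta(x)B(x)<\infty .$$

*Proof.* The series converge because $\varepsilon$ and $\bar\pi$ decay geometrically.

Let $u$ be bounded and admissible. The rates $q$ and $\ell$ differ only at boundary states. The two axial jumps between $y^-$ and $y$ contribute $[\varepsilon(y)+J(y)]\nabla u(y)$ to $\bar\pi(Q-L)u$. Adding $\bar\pi Lu$ cancels $J$, by Theorem 3.1, and leaves
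$$\bar\pi Qu=\sum_{y\in A}\varepsilon(y)\nabla u(y)+\sum_{x\in\partial S}\bar\pi(x)\sum_{y:\ x\to y\text{ non-axial}}(q-\ell)(x,y)\,[u(y)-u(x)] .$$
Hence $|\bar\pi Qu|\le g_*$. Since $P-I=Q/\gamma$, Theorem 4.1 applies with $\theta=g_*/\gamma$. ∎

The bound of Bai and Goseling is one triangle inequality away. Write $\mathrm{Li}_{-m}(z)=\sum_{n\ge1}n^mz^n$ and
$$\delta_r=|r_{1,0}-\bar h_{1,0}|+|r_{0,1}-\bar v_{0,1}|+|r_{1,1}-q_{1,1}| .$$

**Theorem 4.3** ([1, Theorem 4.2]). *In addition to the assumptions of Section 2, suppose that the rates of Section 3.2 are defined and satisfy*
$$\bar h_{-1,0}(n,0)\ge h_{-1,0},\qquad\bar v_{0,-1}(0,n)\ge v_{0,-1},\qquad n\ge1. \tag{5}$$
*Then*
$$\gamma\,|\bar{\mathcal F}-\mathcal F|\le g_*\le g^{(1)}+g^{(2)}+g^{(3)},$$
*where*
$$\begin{aligned}
g^{(1)}&=\sum_{k=1}^K\sum_{m=0}^M c_kb_{1,m}\Big(\delta_h+|\bar h_{1,0}-h_{1,0}|-h_{-1,0}+\frac{\bar h_{1,0}}{\rho_k}-\frac{\alpha_k}{1-\rho_k}\Big)\mathrm{Li}_{-m}(\rho_k),\\
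g^{(2)}&=\sum_{k=1}^K\sum_{m=0}^M c_kb_{2,m}\Big(\delta_v+|\bar v_{0,1}-v_{0,1}|-v_{0,-1}+\frac{\bar v_{0,1}}{\sigma_k}-\frac{\beta_k}{1-\sigma_k}\Big)\mathrm{Li}_{-m}(\sigma_k),\\
g^{(3)}&=\delta_rB_3\sum_{k=1}^Kc_k .
\end{aligned}$$

*Proof.* Substituting (3) into (4) gives
$$\varepsilon(y)=\bar\pi(y^-)\,(q-\bar q)(y^-,y)+\bar\pi(y)\,(\bar q-q)(y,y^-). \tag{6}$$
In $g_*$, apply the triangle inequality to (6), weighting the first term by $B(y^-)$ and the second by $B(y)$. This yields
$$g_*\le\sum_{x\in\partial S}B(x)\,\bar\pi(x)\sum_y|q(x,y)-\bar q(x,y)| .$$
The origin contributes $g^{(3)}$. At $x=(n,0)$, by (5) and (3), the factor multiplying $B(x)$ is
$$\big(\delta_h+|\bar h_{1,0}-h_{1,0}|-h_{-1,0}\big)\bar\pi(n,0)+\bar h_{1,0}\,\bar\pi(n-1,0)-J(n,0).$$
This is $\sum_kc_k\rho_k^n$ times the bracket in $g^{(1)}$, so summing against $B(n,0)$ gives $g^{(1)}$. Exchanging the coordinates gives $g^{(2)}$. ∎

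**Normalization.** The inequality is printed in [1] without the factor $\gamma$. Theorem 4.3 implies that form whenever $\gamma\ge1$. It also gives that form for every $\gamma$ if the bias terms are computed from the reward $F/\gamma$ per step, as is natural when a step has mean duration $1/\gamma$. To see this, apply the theorem to $F/\gamma$.

With reward $F$ per step and arbitrary $\gamma<1$, the factor cannot be dropped. Multiplying $\gamma$ and all rates by $s>0$ leaves $P$, $B$, $\mathcal F$ and $\bar{\mathcal F}$ unchanged, but multiplies each $g^{(i)}$ by $s$. Without the factor, letting $s\to0$ would force $\bar{\mathcal F}=\mathcal F$ for every permitted $\bar\pi$.

## 5 Example: random walk with joint departures

In the example of [1], the jumps $(1,0)$ and $(0,1)$ have rate $\lambda$ everywhere. The other non-zero rates are $q_{-1,-1}=\mu$ and $h_{-1,0}=v_{0,-1}=\mu^*<\mu$, and $\gamma=2\lambda+\mu=1$. Here $\delta=0$ and
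$$\varepsilon(n,0)=\sum_kc_k\rho_k^n\big[\phi(\rho_k,\sigma_k)-\mu^*\big],\qquad\phi(\rho,\sigma)=\frac\lambda\rho-\frac{\lambda-\mu\rho\sigma}{1-\rho}.$$
For a pair satisfying (1), one has $\phi(\rho,\sigma)=(\mu-\lambda/\sigma)/(1-\rho)$, and a second use of (1) gives $\phi(\rho,\sigma)+\phi(\sigma,\rho)=\mu$.

Suppose that $(\rho,\sigma)\in(0,1)^2$ satisfies (1) and the horizontal balance equation $\phi(\rho,\sigma)=\mu^*$. Take
$$\bar\pi(n_1,n_2)=\tfrac12(1-\rho)(1-\sigma)\big(\rho^{n_1}\sigma^{n_2}+\sigma^{n_1}\rho^{n_2}\big).$$
Then $\varepsilon(n,0)=\varepsilon(0,n)=\tfrac12(1-\rho)(1-\sigma)(\mu-2\mu^*)\sigma^n$. If the walk is positive recurrent and $(\star)$ holds with a constant $B=b>0$, Theorem 4.2 gives
$$|\bar{\mathcal F}-\mathcal F|\le b\,\sigma(1-\rho)\,|\mu-2\mu^*| .$$

For $\mu^*>\mu/2$, this is strictly smaller than $g^{(1)}+g^{(2)}+g^{(3)}$ for every choice of constants satisfying (5). Indeed, $\varepsilon(n,0)<0$ and the second term of (6) is non-negative, so the first term is negative. The second term cannot vanish for all $n$: since $\rho\ne\sigma$, the ratio $\varepsilon(n,0)/\bar\pi(n-1,0)$ is not constant. The triangle inequality applied to (6) is therefore strict for some $n$.

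## 6 Discussion

The error bound of [1] has been derived from the imbalance of $\bar\pi$ under the original walk. The constants $\bar h_{1,0}$ and $\bar v_{0,1}$ only determine how $\varepsilon$ is split in (6), so no choice of them improves on $g_*$. Condition (5) only removes an absolute value, which lets the series be summed in closed form. As in [1], bounds on the bias terms are taken as given; methods for finding them are developed in [3, 7].
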